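# The Exact Price of Learning a Sparse Prior from Short Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known $k$-sparse prior allows a distribution to be learned to total variation error $\epsilon$ from $\tilde O(k/\epsilon^2)$ samples in any dimension. We determine what remains of this guarantee when the prior is unknown and is seen only through past tasks with $N$ samples each. Let $t=\lfloor N/2\rfloor\ge1$. For priors on bounded densities that are $k$-sparse in Hellinger distance, the sample complexity of a new task is
$$\tilde\Theta\big(\epsilon^{-2-\gamma}\big),\qquad \gamma=\frac{k(k+2t)}{t(k+t+1)}.$$
The lower bound holds for any number of past tasks. The upper bound is attained in polynomial time for fixed $k$ and $N$. For sparsity in total variation, the same results determine $\gamma$ within a factor of two.

## 1 Introduction

Minimax rates for learning a smooth density in $d$ dimensions decay like $n^{-\Theta(1/d)}$, far more slowly than the errors of generative models in practice. Goyal and Póczos (2026) propose an explanation: realistic targets come from a *sparse* prior. Assuming bounded likelihood ratios, they prove that a $k$-sparse prior has Bayes risk $O(\sqrt{k\log n/n})$ in total variation (TV).

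Their estimator is built from the prior, and it needs that information. Every point mass is sparse, so a learner who knows only that the prior is sparse faces the original minimax problem. They suggest learning the prior from previous tasks, and leave both this and computational efficiency open.

The difficulty is that past tasks may be numerous but short. Tasks with $N$ samples reveal only the first $N$ moments of the prior. Even in one dimension, these moments leave it uncertain to within $\Omega(1/N)$ in transportation distance (Rabani et al., 2014; Li et al., 2015). Estimating the prior and plugging it in is therefore not available at accuracy $\epsilon\ll1/N$.

We show that short tasks nevertheless remove the ambient dimension from the rate, and we find the rate. Let $n^*_\rho(\epsilon)$ be the number of new samples needed for TV error $\epsilon$, given arbitrarily many past tasks of length $N$ from an unknown prior that is $k$-sparse in the metric $\rho$. Write $h$ for the Hellinger distance and
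$$\gamma(k,t)=\frac{k(k+2t)}{t(k+t+1)}=\frac kt\Big(1+\frac{t-1}{k+t+1}\Big).$$

**Theorem 1.1.** *Fix integers $k\ge1$ and $N\ge2$, and let $t=\lfloor N/2\rfloor$. In the setting of Section 2, as $\epsilon\to0$,*
$$n^*_h(\epsilon)=\tilde\Theta\big(\epsilon^{-2-\gamma(k,t)}\big),\qquad \tilde\Omega\big(\epsilon^{-2-\gamma(k,t)}\big)\le n^*_{TV}(\epsilon)\le\tilde O\big(\epsilon^{-2-\gamma(2k,t)}\big).$$

Here $\gamma(2k,t)\le2\gamma(k,t)$. Under Hellinger sparsity, the optimal risk is thus $n^{-1/(2+\gamma)}$ up to logarithms. For $k=4$ and $N=2,4,8,32$, it is $n^{-1/6}$, $n^{-7/30}$, $n^{-3/10}$ and $n^{-7/17}$.

### 1.1 Summary of Key Contributions

1. **Lower bounds.** Treating the prior as $\epsilon^{-k}$ atoms suggests $\gamma=k/t$. Theorem 4.3 shows that this is false for every $N\ge4$. Structure at scales above and below $\epsilon$ can cancel the moments of the structure at scale $\epsilon$.
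2. **Upper bounds.** Theorem 5.1 matches the lower bound by semidefinite programming, without estimating the prior. It assumes no separation, linear structure or smoothness of the prior's support.
3. **The cost in past data.** The number of past tasks is nearly linear in the size of the sample space and exponential in $N$. Both dependences are necessary. Tasks of length $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ are necessary and sufficient to match a known prior up to logarithms (Corollary 5.2).

### 1.2 Related Work

**Learning with a known prior.** The upper bound of Goyal and Póczos uses the posterior contraction theory of Ghosal et al. (2000), in which the prior is an input.

**Learning a prior from grouped samples.** A prior with $K$ atoms is identified by groups of $2K-1$ samples, and in general by no fewer (Rabani et al., 2014; Vandermeulen and Scott, 2019). Li et al. (2015) learn priors supported on a $k$-dimensional linear subspace from groups of size $\mathrm{poly}(k/\epsilon)$. We borrow their use of pairs of samples for a first spectral reduction.

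**Meta-learning and higher moments.** Kong et al. (2020) use sums of squares to meta-learn finite, separated mixtures of regressions from small batches. Aliakbarpour et al. (2024) learn shared linear representations from very few samples per task. The closest result is due to Diakonikolas and Kane (2020): $2t$ moments confine $K$ atoms to a set of metric entropy $\tilde O_t(K^{1/t})$. This does not give our upper bound. Polynomials of degree $t$ must be controlled to accuracy about $\epsilon^t$, and discretizing a sparse prior that finely takes $\epsilon^{-kt}$ atoms, which cancels the $t$-th root.

**Techniques.** Our estimator follows the sum-of-squares approach of Hopkins and Li (2018) and Kothari et al. (2018). Its analysis uses a multiscale, approximate form of the method of multiplicities (Dvir et al., 2013). The lower bound uses the duality between moment matching and polynomial inequalities (Lepski et al., 1999), and the principle that the dominant terms of a nonnegative polynomial are even (Reznick, 1978).

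## 2 Problem Statement and Notation

Let $\mu$ be a known probability measure on $\mathcal X$. We identify a distribution with its density $x$ with respect to $\mu$. We write $\|x\|$ for the $L^2(\mu)$ norm, $h(x,x')=\|\sqrt x-\sqrt{x'}\|$, and $\rho_{TV}(x,x')=\frac12\int|x-x'|\,d\mu$.

Densities $x_1,\dots,x_m,x$ are drawn independently from an unknown prior $\mathcal P$. The learner sees $N$ samples from each past task $x_i$ and $n$ samples from the new task $x$, and outputs $\hat x$. Its risk is $\mathbb E\,\rho_{TV}(\hat x,x)$.

Let $\mathfrak P_\rho$ be the class of priors that are $(k,c)$-sparse in $\rho$ (Definition 1) and supported on densities bounded by $b$. We fix $b\ge2$ and $c\ge c_0(k)$, with $c_0$ from Lemma 4.1. Then $n^*_\rho(\epsilon)$ is the least $n$ such that, for every finite $(\mathcal X,\mu)$, some $m$ and some estimator give risk at most $\epsilon$ on all of $\mathfrak P_\rho$. Tildes hide powers of $\log(1/\epsilon)$ and constants depending on $k,c,b,N$.

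The bound $b$ plays the role of the likelihood ratio assumption of Goyal and Póczos. Under that assumption, one can take $\mu$ to be the law of a single past sample. Our hard priors have likelihood ratios at most $3$. The case $N=1$ is degenerate: the uniform prior on two densities $1\pm f$ produces past data that do not depend on $f$.

The upper bound also covers infinite $\mathcal X$. We say that the *ambient size* is $A$ if the learner is given orthonormal functions $\psi_j$, with $\sum_j\psi_j^2\le A$ pointwise, whose span $U$ is within $L^2$ distance $\epsilon$ of every density in the support. For finite $\mathcal X$, averaging $\mu$ with the uniform measure doubles $b$ and gives $A=2|\mathcal X|$. For an $\alpha$-Hölder ball on $[0,1]^d$, piecewise polynomials give $A=O(\epsilon^{-d/\alpha})$.

## 3 Sparse Dimension

**Definition 1** (Goyal and Póczos, 2026). A prior $\mathcal P$ is *$(k,c)$-sparse* in $\rho$ if, for all $p\in(0,1]$, each measurable set $\mathbb A$ has a measurable subset $\mathbb B$ with $\mathcal P(\mathbb B)\ge p\,\mathcal P(\mathbb A)$ and $\operatorname{diam}\mathbb B\le c\,p^{1/k}\operatorname{diam}\mathbb A$.

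Put $\kappa=k$ if $\rho=h$, and $\kappa=2k$ if $\rho=\rho_{TV}$. We have $\|x-x'\|^2\le4b\,h^2(x,x')$ and $\|x-x'\|^2\le2b\,\rho_{TV}(x,x')$. Hence there is $B=B(b,c)\ge1$ such that every $\mathcal P\in\mathfrak P_\rho$ has the following property.

> **(★)** The support has norm at most $B$. For $r\in(0,1]$, each measurable $\mathbb A$ has a subset of $L^2$ diameter at most $Br$ and mass at least $r^\kappa\mathcal P(\mathbb A)$.

This property passes to images under orthogonal projections.

**Lemma 3.1.** *Suppose (★) holds.*

*(a) For $p,r\in(0,1]$, the points $x$ whose closed ball of radius $Br$ has mass less than $p$ have total mass at most $pr^{-\kappa}$.*

*(b) For $r\in(0,1)$ and $t\ge1$, some set $\mathcal N$ of at most $\lceil2t\,r^{-\kappa}\log(1/r)\rceil$ points satisfies $(\mathbb E\operatorname{dist}(x,\mathcal N)^{2t})^{1/2t}\le3Br$.*

*Proof.* For (a), apply (★) to the set in question. The resulting subset lies in the ball around any of its points, so its mass is less than $p$.

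For (b), remove subsets greedily using (★), as in Theorem 3.2 of Goyal and Póczos, and keep one point from each. The mass remaining after the stated number of steps is at most $r^{2t}$. The distance to $\mathcal N$ is at most $2B$ on the remainder and at most $Br$ elsewhere. ∎

## 4 Lower Bounds for an Unknown Sparse Prior

We hide a sign vector $s\in\{\pm1\}^D$ in the prior. Call a vector *flat* if it lies in $\{\pm\epsilon/\sqrt D\}^D$. A finitely supported random vector $v\in\mathbb R^D$ is *$\epsilon$-admissible* if

- each of its values is flat or has $\ell_1$ norm at most $1/4$, and
- its values have labels $\phi_0(v)\in[0,\pi/(N+1)]^k$ with $\|v-v'\|_2\le\|\phi_0(v)-\phi_0(v')\|_\infty$.

It is *$p$-balanced* if the moments of order at most $p$ of $(s_jv_j)_{j\le D}$ are the same for all $s$.

**Lemma 4.1.** *There are $c_0,C_0$ depending only on $k$ with the following property. Let $D\ge50k$, $\epsilon\le1$ and $\Delta:=C_0\epsilon\sqrt{\log(D/\epsilon)}\le1/4$. Let $v$ be $\epsilon$-admissible and flat with probability $w$. Suppose that either*

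*(i) $v$ is $N$-balanced, or*

*(ii) $w=1$, $v$ is $p$-balanced for some $p\ge1$, $N\epsilon\le1$, and $m(N\epsilon)^{p+1}\le1/4$.*

*If $n\le D/(200\epsilon^2)$, then on a space of at most $4D$ points every estimator has risk at least $w\epsilon^2/(32\Delta)$ under some prior. This prior is $(k,c_0)$-sparse in both $h$ and $\rho_{TV}$, and its densities lie in $[1/2,3/2]$.*

The proof is in Appendix A.1. We also use the construction of Alon et al. (1986): for $\tau\ge1$, there are $D$ uniform signs that are $(2\tau+1)$-wise independent and jointly take at most $2(2D)^\tau$ values. It gives a first bound, which is uniform in $N$ and accounts for $m$.

**Theorem 4.2.** *Let $\epsilon\le\epsilon_0(k)$, and let $\tau\ge1$ be an integer with $D:=\lfloor\frac14(2N\epsilon)^{-k/\tau}\rfloor\ge50k$. Suppose that $N\le2\tau+1$ or $m\le\frac14(N\epsilon)^{-2\tau-2}$. If $n\le D/(200\epsilon^2)$, then on some finite space the minimax risk over either class is $\Omega_k(\epsilon/\sqrt{\log(1/\epsilon)})$.*

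*Proof.* Let $v$ be $\epsilon/\sqrt D$ times the signs above. It is $(2\tau+1)$-balanced and takes at most $(2N\epsilon)^{-k}$ values. A grid of spacing $2\epsilon$ in $[0,\pi/(N+1)]^k$ has at least this many points, so $v$ is admissible. Apply Lemma 4.1. ∎

The sharp bound needs several scales.

**Theorem 4.3.** *For fixed integers $k\ge1$ and $N\ge2$, both $n_h^*(\epsilon)$ and $n^*_{TV}(\epsilon)$ are $\tilde\Omega(\epsilon^{-2-\gamma(k,t)})$, where $t=\lfloor N/2\rfloor$.*

*Proof sketch.* Split the coordinates into blocks, and let the flat vectors be constant on each block. This uses fewer points than Theorem 4.2, but the correlations within a block now reveal $s$. We cancel them by mixing in vectors with up to $t$ spikes of geometrically decreasing heights. To first order, a spike at a random position in a block acts like a constant on that block. By duality, this identity yields a mixture whose moments cancel exactly. Appendix A.2 gives the proof. ∎

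## 5 Upper Bounds for an Unknown Sparse Prior

**Theorem 5.1.** *Let $k\ge1$ be real. There is $C=C(k,c,b)$ such that the following holds for $\epsilon<1/C$ and integers $1\le t\le\min\{N/2,\log(1/\epsilon)\}$. If the ambient size is $A$ and*
$$m\ge A\log(2A)\,\epsilon^{-Ct},\qquad n\ge C\,t^3\epsilon^{-2-\gamma(\kappa,t)}\log^3(1/\epsilon),$$
*then one estimator has risk at most $C\sqrt t\,\epsilon\log(1/\epsilon)$ on all of $\mathfrak P_\rho$. For finite $\mathcal X$ and fixed $k,c,b$, it runs in time polynomial in $|\mathcal X|$ and $\epsilon^{-t}$.*

*Proof sketch.* The prior conditioned on a ball of radius about $\epsilon$ around the target is dominated by $\epsilon^{-\kappa}\mathcal P$. We search for a pseudo-distribution that fits the new data and whose moment matrix obeys this domination. It cannot overfit, because a product of $t$ independent noise functionals is the sum of two polynomials: one is tiny on the prior, and the other is small relative to the distance from the target. This decomposition comes from a dimension count over $t$ nets at different scales. Appendix B gives the proof. ∎

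Theorem 1.1 follows from Theorems 4.3 and 5.1 after rescaling $\epsilon$ by a logarithmic factor. For Hölder densities on $[0,1]^d$, polynomially many past tasks give a rate in $n$ whose exponent does not involve $d$.

**Corollary 5.2.** *Fix an integer $k\ge1$ and either class of priors.*

*(a) To achieve $n=\epsilon^{-2}\operatorname{polylog}(1/\epsilon)$, a task length of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ is necessary and sufficient.*

*(b) For fixed $N\ge4$, achieving $n=\tilde O(\epsilon^{-2-\gamma(k,t)})$ requires $m=\tilde\Omega(\epsilon^{-t-2})$.*

*Proof.* For (a), sufficiency follows from Theorem 5.1 and $\gamma(\kappa,t)\le2\kappa/t$. Necessity is Theorem 4.2 with $\tau=\lfloor N/2\rfloor$. For (b), use Theorem 4.2 with $\tau=\lceil t/2\rceil$, noting that $k/\tau\ge2k/(t+1)>\gamma(k,t)$. ∎

The factor $A$ is also unavoidable. Under a point mass, all $mN+n$ samples come from one density. For uniform $\mu$, the standard minimax bound then gives $mN+n=\Omega(|\mathcal X|/\epsilon^2)$.

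## 6 Discussion and Future Work

When a sparse prior must be learned, the curse of dimensionality moves into the number of past tasks. The rate on a new task is then determined by the sparse dimension and the length of those tasks, and it approaches $n^{-1/2}$ although the prior is never identified.

We have not determined the exact exponent under TV sparsity, or the best dependence of $m$ on $k$. The lower bounds are proved only for integer $k$, and the upper bound uses bounded densities.

## A Information Theoretic Lower Bounds

### A.1 Proof of Lemma 4.1

**The priors.** Let $\mathcal X$ be the smallest Boolean cube with $D+2k$ distinct nonconstant characters $\chi_j$, and let $\mu$ be uniform. Then $|\mathcal X|\le4D$. Draw $v$, and independently draw $\ell$ uniformly from $\{0,\dots,N\}^k$. Put $\phi=\phi_0(v)+2\pi\ell/(N+1)$ and
$$g_\phi=1+\frac1{8k}\sum_{i=1}^k\big(\cos\phi_i\,\chi_{D+2i-1}+\sin\phi_i\,\chi_{D+2i}\big),\qquad f_{s,v}=\sum_{j=1}^Ds_jv_j\chi_j .$$
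Let $\mathcal P_s$ be the law of $g_\phi+f_{s,v}$.

Distinct flat values have labels at least $2\epsilon/\sqrt D$ apart, so there are at most $(1+\sqrt D/\epsilon)^k$ of them. By Hoeffding's inequality and a union bound, for suitable $C_0$ at least half of all $s$ satisfy $\|f_{s,v}\|_\infty\le\Delta$ for every flat value $v$. Among these $s$, greedily choose a set $\mathcal S$ with pairwise Hamming distances at least $D/4$ and $|\mathcal S|\ge e^{D/8}/2$. For $s\in\mathcal S$, all densities lie in $[1/2,3/2]$.

**Sparsity.** Let $d$ be the sup distance on the torus $(\mathbb R/2\pi\mathbb Z)^k$. Labels differ by at most half the spacing of the shifts, so
$$d(\phi,\phi')\ge\|\phi_0(v)-\phi_0(v')\|_\infty\ge\|v-v'\|_2.$$
The $L^2$ distance between two densities in the support of $\mathcal P_s$ is therefore $O(d(\phi,\phi'))$. Their $L^1$ distance dominates every Fourier coefficient of their difference, so it is $\Omega_k(d(\phi,\phi'))$. Thus $h$ and $\rho_{TV}$ are equivalent to $d$, with constants depending only on $k$.

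A set of $d$-diameter $\delta$ lies in a cube of side $2\delta$. Divide this cube into $\lfloor p^{-1/k}\rfloor^k$ equal subcubes. The heaviest has at least a fraction $p$ of the mass and side at most $4p^{1/k}\delta$. This proves sparsity.

**Past tasks.** A past task $(X_1,\dots,X_N)$ has density
$$\sum_{I\subseteq[N]}\mathbb E\Big[\prod_{i\notin I}g_\phi(X_i)\Big]\,\mathbb E\Big[\prod_{i\in I}f_{s,v}(X_i)\Big].$$
Indeed, the first product is a trigonometric polynomial of degree at most $N$ in each $\phi_i$, so its average over $\ell$ does not depend on $v$.

In case (i), this density does not depend on $s$. In case (ii), only terms with $|I|>p$ depend on $s$, and each has $L^1$ norm at most $\epsilon^{|I|}$. Any two such laws are then within TV distance $\sum_{j>p}\binom Nj\epsilon^j\le(N\epsilon)^{p+1}$. In both cases, the law of all past data is within TV distance $1/4$ of a fixed law.

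**The new task.** Draw $s$ uniformly from $\mathcal S$, reveal the new task's $(v,\phi)$, and suppose $v$ is flat. Any two candidate densities have squared $L^2$ distance in $[\epsilon^2,4\epsilon^2]$ and sup distance at most $2\Delta$. Their TV distance is therefore at least $\epsilon^2/(4\Delta)$, and their KL divergence is at most $8\epsilon^2$. By Fano's inequality, any guess of $s$ errs with probability at least
$$1-\frac{8n\epsilon^2+\log2}{D/8-\log2}-\frac14\ge\frac14 .$$
Guessing the candidate nearest to $\hat x$ shows that the risk is at least $w\cdot\frac14\cdot\epsilon^2/(8\Delta)$. ∎

### A.2 Proof of Theorem 4.3

Constants in this proof depend only on $k$ and $N$. For a large integer $J$, let
$$R=J^{k+t+1},\quad S=J^{t-1},\quad D=RS=J^{k+2t},\quad\bar\delta=D^{-(t+1)/2k}.$$
Comparing powers of $J$ gives
$$(\bar\delta/\sqrt S)^{-k}=R^t.\tag{1}$$
We construct an $N$-balanced, $\epsilon$-admissible vector that is flat with probability $\Omega(1)$, where $\epsilon\asymp R^{-t/k}$. Then $D\asymp\epsilon^{-\gamma(k,t)}$. Consecutive values of $J$ give comparable values of $\epsilon$, so Lemma 4.1(i) proves the theorem.

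Index the standard basis of $\mathbb R^D$ as $e_{I,j}$, with block $I\in[R]$ and position $j\in[S]$. Let $\bar e_I=S^{-1}\sum_je_{I,j}$. For a constant $M\ge1$ chosen below, put
$$v^\flat=\frac{\bar\delta}{M\sqrt R}\sum_{I=1}^R\sigma_I\bar e_I,$$
where the signs $\sigma_I$ are $(2t+1)$-wise independent and jointly take at most $2(2R)^t$ values. By (1), $v^\flat$ is flat with norm $R^{-t/k}/M$.

If $t=1$, then $S=1$ and $v^\flat$ is $N$-balanced. Labelling its values by a grid and rescaling by a constant finishes the proof. Assume from now on that $t\ge2$.

**Step 1: the cancelling vectors.** Define
$$\delta_i=D^{-i/k}\ \ (i<t),\qquad\delta_t=(D^t/R)^{-1/k},\qquad\zeta_l=(\delta_l\cdots\delta_t)^{1/(t-l+1)}.$$
The $\delta_i$ strictly decrease, and $\zeta_{l+1}\le\zeta_l\le\delta_l$.

There are $t$ *slots*, with weights $\omega_a=1$ for $a<t$ and $\omega_t=R^{-1/k}$. An *assignment* is a map $\alpha:[t]\to[t]$ from spikes to slots with $\alpha(i)<t$ whenever $i<t$. Draw distinct blocks $I_1,\dots,I_t$ uniformly, and independent uniform positions $j_1,\dots,j_t$. For $z,y\in\mathbb R^t$, set
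$$v_\alpha(z,y)=\sum_{a=1}^tz_a\bar e_{I_a}+\sum_{i=1}^ty_i\,e_{I_{\alpha(i)},j_i}.$$
For $l\in[t]$, let $\mathrm{Box}(l,\alpha)$ consist of the $(z,y)$ with
$$|z_a|\le\omega_a\zeta_l/M,\qquad|y_i|\le\delta_i\ \ (i<l),\qquad|y_l|\le\omega_{\alpha(l)}\zeta_l,\qquad y_i=0\ \ (i>l).$$
Let $v^0=v_\alpha(0,y)$, where $(l,\alpha)$ is uniform and $y$ is uniform on the section $z=0$ of its box. Given $(l,\alpha)$, the $y_i$ are independent and symmetric. The law of $v^0$ is therefore invariant under all coordinate sign changes.

**Step 2: a polynomial inequality.**

**Lemma A.1.** *For suitable constants $M$ and $C_1\ge2$, the following holds. Let $f$ be a polynomial of degree at most $N$ on $\mathbb R^D$. If $q_\alpha(z,y):=\mathbb Ef(v_\alpha(z,y))$ is nonnegative on $\mathrm{Box}(l,\alpha)$ for all $l,\alpha$, then $\mathbb Ef(v^\flat)\le C_1\mathbb Ef(v^0)$.*

*Proof.* The *size* of a monomial term of $q_\alpha$ on a box is its largest absolute value there. A term is *even* if all its exponents are even. Even terms have degree at most $2t$. Let $H_l$ be the largest size of an even term of $q_\alpha$ on $\mathrm{Box}(l,\alpha)$, over all $\alpha$.

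Nonnegativity implies that $q_\alpha$ is at most $2^{2t}$ times its even part on the box. Rescale the box to the unit cube and use the equivalence of norms on polynomials of degree at most $N$ in at most $2t$ variables. This gives
$$\text{every term of }q_\alpha\text{ has size at most }C_2H_l\text{ on }\mathrm{Box}(l,\alpha),\tag{2}$$
where $C_2\ge1$ depends only on $N$. Take $M=C_2$. Averaging over $j_i$ gives the identity
$$\partial_{y_i}q_\alpha=\partial_{z_{\alpha(i)}}q_\alpha\quad\text{when }y_i=0.\tag{3}$$

Suppose $H_l>0$ is attained by a term $T$ that contains a $z$-variable. We claim that $T$ contains all of $y_1,\dots,y_l$. Suppose instead that it misses $y_i$, where $i\le l$.

*Case 1: $T$ contains some $z_a$, with $a<t$ or $i=t$.* We may reset $\alpha(i)=a$, which does not affect $T$. By (3), the monomial obtained by replacing one factor $z_a$ with $y_i$ has a coefficient at least twice as large in absolute value. The range of $y_i$ is at least $M$ times that of $z_a$. This term has size at least $2MH_l$, contradicting (2).

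*Case 2: $i<t$ and the only $z$-variable in $T$ is $z_t$.* Suppose some slot $a<t$ carries no variable of $T$. Move the variables of slot $t$ to slot $a$. The blocks are exchangeable, so the coefficient is unchanged, while the size strictly increases because $\omega_t<1$. This contradicts maximality.

So every slot $a<t$ carries a spike of $T$. By the degree bound, $T$ consists of $z_t^2$ and the squares of $t-1$ spikes, one in each slot $a<t$. Since $y_i$ is missing, one of these spikes is $y_t$. Replace $y_t$ by $y_i$, assigned to the same slot. The coefficient is unchanged and the size is multiplied by $(\delta_i/\delta_t)^2>1$, again a contradiction.

This proves the claim. It follows that $l<t$ and that $T$ has degree at most $2(t-l)$ in $z$. Passing to $\mathrm{Box}(l+1,\alpha)$ multiplies its size by at least
$$(\delta_l/\zeta_l)^2(\zeta_{l+1}/\zeta_l)^{2(t-l)}=1.$$
Hence $H_l\le H_{l+1}$.

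If instead $H_l$ is attained by a term free of $z$, apply norm equivalence on the section $z=0$, where $q_\alpha\ge0$. It gives $H_l=O(\mathbb Ef(v^0))$. This alternative must occur by $l=t$, so
$$H_1=O(\mathbb Ef(v^0)).\tag{4}$$

Finally, average the polynomial $u\mapsto f(\sum_Iu_I\bar e_I)$ over permutations and sign changes of $u\in\mathbb R^R$. The result is $\bar f=\sum_\lambda c_\lambda m_{2\lambda}$, where $\lambda$ ranges over partitions of size $|\lambda|\le t$ and $m_{2\lambda}$ is the monomial symmetric polynomial. The even part of $q_\alpha(z,0)$ is $\bar f(z_1,\dots,z_t,0,\dots,0)$. Thus $c_\lambda\prod_az_a^{2\lambda_a}$ is an even term of $q_\alpha$.

Now $\zeta_1=\bar\delta R^{1/(kt)}$, and this term involves $z_t$ only when $\lambda$ consists of $t$ ones. In every case, its size on $\mathrm{Box}(1,\alpha)$ is at least $|c_\lambda|(\bar\delta/M)^{2|\lambda|}$. Since $m_{2\lambda}$ has at most $R^{|\lambda|}$ monomials,
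$$\mathbb Ef(v^\flat)=\bar f\Big(\frac{\bar\delta}{M\sqrt R},\dots,\frac{\bar\delta}{M\sqrt R}\Big)\le\sum_\lambda|c_\lambda|(\bar\delta/M)^{2|\lambda|}=O(H_1).$$
Together with (4), this proves the lemma. ∎

**Step 3: matching moments.** On polynomials of degree at most $N$, consider the functionals $f\mapsto\mathbb Ef(v_\alpha(z,y))$ indexed by points of the boxes. They form a compact set and all take the value $1$ at $f=1$, so they generate a closed convex cone. By Lemma A.1 and the separation theorem, this cone contains $f\mapsto\mathbb Ef(v^0)-C_1^{-1}\mathbb Ef(v^\flat)$.

Hence some mixture $v$ of the vectors $v_\alpha(z,y)$ and of $v^\flat$, the latter with weight $1/C_1$, has the same moments as $v^0$ up to order $N$. In particular, $v$ is $N$-balanced. On each box the functionals are polynomials of degree at most $N$ in $(z,y)$. By Carathéodory's theorem, the mixture needs only $O(1)$ components.

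**Step 4: counting points at each scale.** Fix a component from $\mathrm{Box}(l,\alpha)$. Its value is determined by the *digits* $I_1,\dots,I_t,j_1,\dots,j_l$. Define the *scale* of $j_i$ as the bound on $|y_i|$ in the box. Define the scale of $I_a$ as the maximum of $\omega_a\zeta_l/\sqrt S$ and the scales of the digits $j_i$ with $\alpha(i)=a$. Two outcomes that agree in all digits of scale greater than $r$ give vectors within distance $4tr$.

We claim that, for $r\le1$, the digits of scale at least $r$ jointly take at most $r^{-k}$ values. First,
$$R^{t-1}S^l\le(\zeta_l/\sqrt S)^{-k}.\tag{5}$$
Indeed, by (1) the right side equals $R^tD^{(l-1)/2}R^{-1/(t-l+1)}$. So (5) is equivalent to $S\le R^{1-2/((l+1)(t-l+1))}$. This holds because $(l+1)(t-l+1)\ge t+1$ and $S\le R^{(t-1)/(t+1)}$. There are now three cases.

- The digit $I_t$ is counted. Then either $r\le\omega_t\zeta_l/\sqrt S$, or $l=t$ and $r\le\omega_t\delta_t=D^{-t/k}$. In both cases $R^tS^l\le r^{-k}$, using (5) in the first.
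- The digit $I_t$ is not counted and $r\le\zeta_l/\sqrt S$. Then (5) applies directly.
- The digit $I_t$ is not counted and $r>\zeta_l/\sqrt S$. Then each counted block carries a counted spike. If $p\ge1$ spikes are counted, then $r\le\delta_p$, and there are at most $R^{\min(p,t-1)}S^p=\delta_p^{-k}$ values. If $p=0$, there is one value.

**Step 5: labels.** Give the $O(1)$ components subcubes of $[0,\pi/(N+1)]^k$ with sides and mutual distances $\Omega(1)$. Label $v^\flat$ by a grid of spacing $\Omega(R^{-t/k})$ in its subcube.

For any other component, order the digits by decreasing scale $r_1\ge r_2\ge\cdots$, and let $n_i\in\{R,S\}$ be the range of the $i$-th digit. By Step 4, $n_1\cdots n_i\le r_i^{-k}$. A cube of side $s$ contains $n_i$ subcubes with sides and mutual distances at least $s/(4n_i^{1/k})$. Use the digits successively to choose nested subcubes. Outcomes that first differ at digit $i$ then receive labels $\Omega(r_i)$ apart, while their vectors are within $4tr_i$.

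If several outcomes give the same vector, keep any one of their labels. We obtain $\|v-v'\|_2=O(\|\phi_0(v)-\phi_0(v')\|_\infty)$. Also $\|v_\alpha(z,y)\|_1\le2t$. Multiplying $v$ by a small constant therefore makes it $\epsilon$-admissible with $\epsilon\asymp R^{-t/k}$, and preserves balance. ∎

## B Sum-of-Squares Upper Bounds

### B.1 Background on Pseudo-Expectations

A *pseudo-expectation* of degree $4t$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $4t$ with $\tilde{\mathbb E}1=1$ that is nonnegative on sums of squares (SOS). For $f$ of degree at most $2$, put $[f]=(\tilde{\mathbb E}f^{2t})^{1/2t}$.

Hurwitz (1891) showed that $\sum_{j=1}^{2t}a_j^{2t}-2t\prod_ja_j$ is SOS. Substituting $a_j=\pm f_j/([f_j]+\delta)$ and letting $\delta\downarrow0$ gives
$$|\tilde{\mathbb E}f_1\cdots f_{2t}|\le[f_1]\cdots[f_{2t}].\tag{6}$$
By the binomial theorem, $[\cdot]$ also satisfies the triangle inequality.

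### B.2 A Multiscale Certificate

Let $\mathcal P$ satisfy (★) on a Euclidean space $V$ of dimension $d_V$. Put
$$\Phi(y)=(1,y)^{\otimes t},\qquad\Sigma=\mathbb E_{\mathcal P}\,\Phi\Phi^\top,\qquad\beta=t+t(t+1)/\kappa.$$
Note that $\gamma(\kappa,t)=(\kappa+2t)/\beta$.

**Lemma B.1.** *Fix $x\in V$ with $\|x\|\le B$, and write $u=y-x$. Let $L\ge4^\kappa$ be an integer, and let $Z_1,\dots,Z_t$ be i.i.d. with $\mathbb EZ_iZ_i^\top\preceq\sigma^2I$. With probability at least $0.7$, there is $Q\succeq0$ such that*
$$4\,\Phi^\top Q\Phi+2^{-t-2}\prod_{i=1}^t\big(\langle Z_i,u\rangle^2+L\sigma^2\|u\|^2\big)-\prod_{i=1}^t\langle Z_i,u\rangle^2\tag{7}$$
*is SOS in $y$ and, with $C_3=C_3(B)$,*
$$\operatorname{tr}(Q\Sigma)\le(L\sigma^2)^t\Big(\frac{C_3t^2\log^2L}{L}\Big)^{\beta},\qquad\operatorname{tr}Q\le10\,(2B^2d_VL\sigma^2)^t.$$

*Proof.* Let $\theta=2^{-t}/320$, $\Gamma=3t^2(t+1)^t\theta^{-1}\log L$, and $r_j=(\Gamma L^{-j})^{1/\kappa}$ for $j\in[t]$. Then $r_{j+1}\le r_j/4$.

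**Nets.** If $r_j\ge1$, let $\mathcal N_j=\{x\}$. Otherwise take $\mathcal N_j$ from Lemma 3.1(b) with $r=r_j$. Since $\log(1/r_j)\le t\log L$, this net has size at most $\theta L^j/(t+1)^t$. In both cases, the distance to $\mathcal N_j$ has $L^{2t}(\mathcal P)$ norm at most $3Br_j$.

Given $y$, put $a_{t+1}=y$. For $j=t,\dots,1$, let $a_j$ be the point of $\mathcal N_j$ nearest to $a_{j+1}$, with a fixed rule for ties. Put $a_0=x$ and $w_j=a_{j+1}-a_j$, so that $u=w_0+\dots+w_t$. For $j\ge1$,
$$\|w_j\|\le\|y-a_{j+1}\|+\operatorname{dist}(y,\mathcal N_j),\qquad\|y-a_j\|\le\|y-a_{j+1}\|+\|w_j\|.$$
By downward induction, the $L^{2t}(\mathcal P)$ norms of $\|y-a_j\|$ and $\|w_j\|$ are at most $6Br_j$ and $5Br_j$.

**A dimension count.** Let $G_i$ be the matrix with $L$ i.i.d. rows whose first row is $Z_i$, with all other rows fresh and independent. Expand
$$F(y):=\bigotimes_{i=1}^tG_iu=\sum_{\alpha\in\{0,\dots,t\}^t}\ \bigotimes_{i=1}^tG_iw_{\alpha_i}\ \in\ \mathbb R^{L^t}.$$
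Call $\alpha$ *coarse* if, for some $j\in[t]$, at least $j$ of its entries are smaller than $j$. The corresponding factors are determined by $a_j$. If $r_j\ge1$, they vanish. Otherwise, as $y$ varies, the term indexed by $\alpha$ stays in a subspace of dimension at most $|\mathcal N_j|L^{t-j}$.

Let $\Pi$ be the orthogonal projection onto the span of all coarse terms, over all $y$. Summing over $\alpha$ gives $\operatorname{rank}\Pi\le\theta L^t$.

If $\alpha$ is not coarse, its $j$-th smallest entry is at least $j$ for every $j$. Independence of the $G_i$ and Hölder's inequality under $\mathcal P$ therefore give
$$\mathbb E_G\mathbb E_{\mathcal P}\|(I-\Pi)F\|^2\le(t+1)^{2t}(L\sigma^2)^t\prod_{j=1}^t(5Br_j)^2.$$

**Symmetry.** Let $e$ be the coordinate vector indexed by $(1,\dots,1)$, so that $\langle e,F\rangle=\prod_i\langle Z_i,u\rangle$. Let $p(y)=\langle e,(I-\Pi)F(y)\rangle$. The construction commutes with permuting the rows of each $G_i$, so all $L^t$ coordinates play the same role. Hence $\mathbb E\|\Pi e\|^2\le\theta$ and
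$$\mathbb E_G\mathbb E_{\mathcal P}\,p^2\le(L\sigma^2)^t(5B(t+1))^{2t}\,\Gamma^{2t/\kappa}L^{-\beta}\le\frac{(L\sigma^2)^t}{10}\Big(\frac{C_3t^2\log^2L}L\Big)^\beta.$$
The last step uses $\Gamma\le(Ct\log L)^t$ for an absolute constant $C$, and $t+t^2/\kappa\le\beta$.

We can write $p=\langle T,\Phi\rangle$ with $\|T\|^2\le\prod_i(1+B^2)\|G_i\|_F^2$. Thus $\mathbb E\|T\|^2\le(2B^2d_VL\sigma^2)^t$. Let $Q=\mathbb E[TT^\top\mid Z]$, where $Z=(Z_1,\dots,Z_t)$. By three applications of Markov's inequality, with probability at least $0.7$ both trace bounds hold and $\mathbb E[\|\Pi e\|^2\mid Z]\le10\theta$. Fix such a $Z$.

**The certificate.** We have $\langle e,F\rangle=p+\langle\Pi e,F\rangle$. By the SOS form of the Cauchy–Schwarz inequality,
$$4p^2+80\theta\|F\|^2-2\cdot\mathbf 1\{\|\Pi e\|^2\le20\theta\}\,\langle e,F\rangle^2$$
is SOS. Take its conditional expectation given $Z$. The event in the indicator has conditional probability at least $1/2$. Moreover,
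$$\mathbb E[\|F\|^2\mid Z]=\prod_i\big(\langle Z_i,u\rangle^2+(L-1)\,u^\top\mathbb E[Z_1Z_1^\top]u\big),$$
and the first product in (7) exceeds this by an SOS polynomial. Since $80\theta=2^{-t-2}$, the polynomial (7) is SOS. ∎

### B.3 Proof of Theorem 5.1

Constants in this proof depend only on $k,c,b$. We split the past tasks into two halves.

**Step 1: reducing the dimension.** Write $x_U$ for the projection of a density on $U$. Using the first half, estimate $S=\mathbb E\,x_Ux_U^\top$ by the symmetrized average $\hat S$ of $\psi(X_1)\psi(X_2)^\top$, where $X_1,X_2$ come from the same task. The summands have norm at most $A$ and second moment at most $bA\cdot I$. The matrix Bernstein inequality (Tropp, 2015) gives
$$\mathbb E\|\hat S-S\|=O\Big(\sqrt{A\log(2A)/m}+A\log(2A)/m\Big).$$
Let $V$ be spanned by the top $d_V=\min\{\dim U,\lceil2\epsilon^{-\kappa}\log(1/\epsilon)\rceil\}$ eigenvectors of $\hat S$. Compare $V$ with the span of the net in Lemma 3.1(b), taken with $r=\epsilon$ and $t=1$. This gives
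$$\mathbb E_{\mathcal P}\|x_U-x_V\|^2\le9B^2\epsilon^2+2d_V\|\hat S-S\|.$$
Hence $\mathbb E\|x-x_V\|=O(\epsilon)$. In Steps 2–4 we condition on $V$, and write $x$ and $\mathcal P$ for the projected target and prior.

**Step 2: estimating moments.** Let $\varphi(X)$ list the values at $X$ of an orthonormal basis of $V$. Given the task, $\mathbb E\varphi(X)=x$ and $\mathbb E\varphi(X)\varphi(X)^\top\preceq bI$. With $\xi_i=(1,\varphi(X_i))$, the matrix
$$(\xi_1\otimes\dots\otimes\xi_t)(\xi_{t+1}\otimes\dots\otimes\xi_{2t})^\top$$
is unbiased for $\Sigma$, and its mean squared Frobenius norm is at most $(1+bd_V)^{2t}$. Let $\hat\Sigma$ be its symmetrized average over the second half, and let
$$\eta=\frac{\epsilon^{4t+\kappa}}{30(2B^2d_V)^t}.$$
By Chebyshev's inequality, $\epsilon^{-O(t)}$ tasks ensure $\|\hat\Sigma-\Sigma\|\le\eta$ with probability at least $1-\epsilon$. We assume this event, at a cost of $\epsilon$ in risk.

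**Step 3: the estimator.** Choose an integer $L\ge\max\{4^\kappa,20t\}$ with
$$\Big(\frac{C_3t^2\log^2L}{L}\Big)^\beta\le\epsilon^{\kappa+2t},\qquad L=O\big(t^2\epsilon^{-\gamma(\kappa,t)}\log^2(1/\epsilon)\big).$$
Let $Y_1,\dots,Y_t$ be averages of $\varphi$ over disjoint batches of $\lceil bL/\epsilon^2\rceil$ new samples. The errors $Z_i=Y_i-x$ satisfy the hypothesis of Lemma B.1 with $\sigma^2=\epsilon^2/L$.

Put $\ell_i(y)=\|y\|^2-2\langle Y_i,y\rangle$. For each $\tau\in(\epsilon^2\mathbb Z\cap[-3B^2,3B^2])^t$, solve the following semidefinite program over pseudo-expectations of degree $4t$, to additive accuracy $\epsilon^{4t}$:
$$\text{minimize }\sum_{i=1}^t\tilde{\mathbb E}(\ell_i-\tau_i)^{2t}\quad\text{subject to}\quad\tilde{\mathbb E}\,\Phi\Phi^\top\preceq2\epsilon^{-\kappa}(\hat\Sigma+2\eta I),\quad\tilde{\mathbb E}\|y\|^{4t}\le(2B)^{4t}.$$
Record $\tilde{\mathbb E}y$ as a candidate. Repeat with fresh batches $\lceil\log_2(1/\epsilon)\rceil$ times.

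**Step 4: one candidate is accurate.** Let $\varrho=\varrho(x)$ be the least radius, at least $\epsilon$, whose closed ball around $x$ has prior mass at least $\epsilon^\kappa$. In one repetition, the following hold together with probability at least $1-0.3-0.1-0.05>1/2$:

- the conclusion of Lemma B.1;
- the mean of $\sum_i\langle Z_i,u\rangle^2$ under the prior conditioned on this ball is at most $10t\sigma^2\varrho^2$;
- $|\langle Z_i,x\rangle|\le B$ for all $i$, so that $|\ell_i(x)|\le3B^2$.

Write $w=\|u\|^2$ and $e_i=\ell_i(y)-\ell_i(x)=w-2\langle Z_i,u\rangle$. On at least half the mass of the ball, $\sum_i\langle Z_i,u\rangle^2\le20t\sigma^2\varrho^2\le\varrho^4$, and hence every $|e_i|\le3\varrho^2$. The prior conditioned on this part is at most $2\epsilon^{-\kappa}\mathcal P$, so it is feasible.

Take $\tau$ with every $|\tau_i-\ell_i(x)|\le\epsilon^2$. The computed $\tilde{\mathbb E}$ then has objective value at most $2t(4\varrho^2)^{2t}$. Thus $[\ell_i-\tau_i]\le6\varrho^2$ and $[e_i]\le7\varrho^2$. The domination constraint gives
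$$\tilde{\mathbb E}\,\Phi^\top Q\Phi\le2\epsilon^{-\kappa}\big(\operatorname{tr}(Q\Sigma)+3\eta\operatorname{tr}Q\big)\le4\epsilon^{4t}.$$
Multiply (7) by $4^t$ and apply $\tilde{\mathbb E}$:
$$\tilde{\mathbb E}\prod_i(w-e_i)^2\le4^{t+2}\epsilon^{4t}+2^{-t-2}\,\tilde{\mathbb E}\prod_i\big((w-e_i)^2+4\epsilon^2w\big).\tag{8}$$

Suppose $W:=[w]>70t\varrho^2$, so that $[e_i]\le W/(10t)$. Expand both products and apply (6). The left side of (8) is at least
$$W^{2t}\Big(2-\big(1+\tfrac1{10t}\big)^{2t}\Big)\ge\tfrac34W^{2t}.$$
The last term of (8) is at most $2^{-t-2}(1.21W^2+4\epsilon^2W)^t\le\frac14W^{2t}$. It follows that $W^{2t}\le32\cdot4^t\epsilon^{4t}$, so $W<12\epsilon^2$, a contradiction. Therefore
$$\|\tilde{\mathbb E}y-x\|^2\le\tilde{\mathbb E}w\le W\le70t\varrho^2.$$
With probability at least $1-\epsilon$, some repetition produces such a candidate.

By Lemma 3.1(a) and $\kappa\ge1$, we have $\mathcal P(\varrho>s)\le(B\epsilon/s)^\kappa\le B^\kappa\epsilon/s$ for $\epsilon\le s\le B$. Since $\varrho\le2B$, this gives $\mathbb E\varrho=O(\epsilon\log(1/\epsilon))$.

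**Step 5: selection.** Turn each candidate into a density by normalizing its positive part, using the constant $1$ if that part vanishes. This at most doubles its $L^1$ error. Since the $L^1$ norm is at most the $L^2$ norm, Steps 1 and 4 show that the best candidate has expected TV error $O(\sqrt t\,\epsilon\log(1/\epsilon))$.

Given $K$ densities and $n'$ fresh samples, the minimum distance estimate has expected TV error at most three times that of the best density, plus $O(\sqrt{\log(2K)/n'})$ (Devroye and Lugosi, 2001, Chapter 6). Here $K=\epsilon^{-O(t)}$, so $n'=O(t\epsilon^{-2}\log(1/\epsilon))$ suffices. The total number of new samples is $O(tL\epsilon^{-2}\log(1/\epsilon))$, as claimed.

**Running time.** We use only the stated number of past tasks. There are $\epsilon^{-O(t)}$ semidefinite programs, each of size $\epsilon^{-O(t)}$. On the event of Step 2, their feasible set is bounded and contains a ball of radius $\exp(-\epsilon^{-O(t)})$. To see this, mix $\mathcal P$ with a small multiple of the uniform measure on a small cube, and use the slack $\eta$. The ellipsoid method therefore solves each program in time $\epsilon^{-O(t)}$. For finite $\mathcal X$, all other steps take time polynomial in $|\mathcal X|$ and $\epsilon^{-t}$. ∎
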